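\documentclass[a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Hess}{\operatorname{Hess}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tr}{\operatorname{tr}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{remark}
\newtheorem*{rem}{Remark}

\begin{document}

\title[A remark on the inverse curvature criterion]{A remark on Tanguy's inverse curvature criterion. Application to the Random Energy Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This note gives a short proof of Tanguy's Gaussian variance bound under an inverse, integrated, curvature criterion. In the Hermite basis the bound reduces to one elementary integral. The argument applies to every square integrable function satisfying the criterion, once the mean gradient is written as $\int xf\,d\gamma_n$. The free energy of the Random Energy Model serves as an example.
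\end{abstract}

\maketitle

\section{Introduction}

A function of a Gaussian vector is superconcentrated, in the sense of Chatterjee \cite{Cha}, when its variance is much smaller than Poincar\'e's inequality predicts. In \cite{T1}, Tanguy proposed to detect this behaviour by reversing, for one given function and up to an error term, the integrated curvature inequality of Bakry and \'Emery. The purpose of this note is to simplify the proof of his main theorem.

Throughout, $\gamma_n$ is the standard Gaussian measure on $\R^n$ and $|\cdot|$ is the Euclidean norm. The Ornstein--Uhlenbeck semigroup $(P_t)_{t\geq0}$ and its operators $\Gamma$ and $\Gamma_2$ are recalled in section two.

\begin{thm}[Tanguy, for regular $f$]\label{thm.main}
Let $f\in L^2(\gamma_n)$, and let $\psi:(0,\infty)\to\R$ be a measurable function such that
\begin{equation}\label{eq.IC}
\int_{\R^n}\Gamma_2(P_tf)\,d\gamma_n\leq\int_{\R^n}\Gamma(P_tf)\,d\gamma_n+\psi(t),\qquad t>0.
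\end{equation}
Then
\begin{equation}\label{eq.main}
\Var_{\gamma_n}(f)\leq\bigg|\int_{\R^n}xf\,d\gamma_n\bigg|^2+4\int_0^\infty e^{-2t}\int_t^\infty e^{2s}\psi(s)\,ds\,dt.
\end{equation}
If moreover $f$ is $C^1$ and $|\nabla f|\in L^1(\gamma_n)$, then $\int xf\,d\gamma_n=\int\nabla f\,d\gamma_n$.
\end{thm}

\begin{rem}
This contains \cite[Theorem 1.1]{T1}, with the same constants. There $f$ is regular, \eqref{eq.IC} is also required at $t=0$, and the double integral is assumed finite. Since \eqref{eq.IC} forces $\psi\geq0$, that integral always exists in $[0,\infty]$.
\end{rem}

The proof in \cite{T1} follows $I(t)=\int\Gamma(P_tf)\,d\gamma_n$ along the semigroup. It uses the formula $I'=-2\int\Gamma_2(P_tf)\,d\gamma_n$, solves the resulting differential inequality, finds the limit of $e^{2t}I(t)$ by commutation and ergodicity, and concludes with the representation $\Var_{\gamma_n}(f)=2\int_0^\infty I(t)\,dt$, which comes from a second interpolation. The equality case of \eqref{eq.main} is obtained in the same way, for smooth functions, in \cite[(4.5)]{T2}. Earlier expansions of the variance with an integral remainder are in \cite{Led,HPS}.

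We replace these steps by one observation. The Hermite components of $f$ of degree $k\geq2$ enter the criterion with the weight $k(k-1)e^{-2kt}$, and the last term of \eqref{eq.main} turns this weight into exactly $1$. Nothing is differentiated in time, and no limit $t\to\infty$ has to be identified. The only tool is the Hermite basis, and we prove the properties that we use.

This tool is of course classical. Chernoff \cite{Che} proved Poincar\'e's inequality by comparing Hermite coefficients, and Goldstein, Nourdin and Peccati \cite[Theorem 6.2]{GNP} refined it by treating degree one separately, as we do. The weight $k(k-1)$ of the Hessian is also well known (cf.\ \cite[Proposition 4.1]{Kab} or \cite[Section 2]{HL}). On the discrete cube, we recall a similar level by level integration from Przyby{\l}owski's work \cite{Prz}. Finally, Tanguy notes in \cite{T2} that iterating his interpolation leads to the Hermite expansion. Our contribution is only to start from that expansion, which makes the interpolation unnecessary.

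The same computation gives a variance bound for the Random Energy Model (REM), normalized as in \cite[Section 4.2]{T1}.

\begin{prop}\label{prop.rem}
Let $n\geq1$, $\beta>0$ and $f_\beta(x)=\frac1\beta\log\sum_{i=1}^ne^{\beta x_i}$. Then
\[
\Var_{\gamma_n}(f_\beta)\leq\frac{e^{\beta^2}-1}{\beta^2}\cdot\frac1n.
\]
\end{prop}

Section two collects the notation and the facts about Hermite polynomials. Theorem \ref{thm.main} is proved in section three. Section four proves Proposition \ref{prop.rem} and compares it with known bounds.

\section{Framework and tools}

Everything in this section is standard (cf.\ \cite{BGL}).

\subsection{Semigroup and Gamma calculus}

For $f\in L^2(\gamma_n)$ and $t\geq0$, set
\begin{equation}\label{eq.mehler}
P_tf(x)=\int_{\R^n}f\big(e^{-t}x+\sqrt{1-e^{-2t}}\,y\big)\,d\gamma_n(y).
\end{equation}
By Jensen's inequality, $P_t$ is a contraction of $L^2(\gamma_n)$. For $t>0$ the function $P_tf$ is a rescaled Gaussian convolution, hence smooth. The operators $\Gamma$ and $\Gamma_2$ of this semigroup are
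\[
\Gamma(u)=|\nabla u|^2,\qquad\Gamma_2(u)=|\nabla u|^2+\|\Hess u\|_2^2,
\]
where $\|\Hess u\|_2^2=\sum_{i,j}(\partial_i\partial_ju)^2$. The criterion \eqref{eq.IC} therefore reads
\begin{equation}\label{eq.IC2}
\int_{\R^n}\|\Hess P_tf\|_2^2\,d\gamma_n\leq\psi(t),\qquad t>0.
\end{equation}
The term $\int|\nabla P_tf|^2d\gamma_n$ cancelled here is finite, as \eqref{eq.weights} below shows.

\subsection{Hermite polynomials}

For $\alpha\in\N^n$, write $|\alpha|=\sum_i\alpha_i$, and let $\varepsilon_1,\dots,\varepsilon_n$ be the canonical basis. The polynomials $h_\alpha$ are defined by
\[
G_a(x):=e^{a\cdot x-|a|^2/2}=\sum_{\alpha\in\N^n}\frac{a^\alpha}{\sqrt{\alpha!}}\,h_\alpha(x),\qquad a,x\in\R^n.
\]
In particular $h_0=1$ and $h_{\varepsilon_i}=x_i$. We put $h_\alpha=0$ if $\alpha$ has a negative entry.

\begin{prop}\label{prop.hermite}
The family $(h_\alpha)_{\alpha\in\N^n}$ is an orthonormal basis of $L^2(\gamma_n)$, and
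\[
P_th_\alpha=e^{-|\alpha|t}h_\alpha,\qquad\partial_ih_\alpha=\sqrt{\alpha_i}\,h_{\alpha-\varepsilon_i}.
\]
\end{prop}

\begin{proof}
Orthonormality and the two formulas follow by comparing Taylor coefficients in
\[
\int_{\R^n}G_aG_b\,d\gamma_n=e^{a\cdot b},\qquad P_tG_a=G_{e^{-t}a},\qquad\partial_iG_a=a_iG_a.
\]
If $g\in L^2(\gamma_n)$ is orthogonal to every $h_\alpha$, then all Taylor coefficients of the entire function $z\mapsto e^{-z\cdot z/2}\int ge^{z\cdot x}d\gamma_n$ vanish. Taking $z\in i\R^n$, the Fourier transform of $g\,d\gamma_n$ is zero, so $g=0$.
\end{proof}

\section{Inverse, integrated, curvature inequality}

\begin{proof}[Proof of Theorem \ref{thm.main}]
Write $f=\sum_\alpha c_\alpha h_\alpha$ and $w_k=\sum_{|\alpha|=k}c_\alpha^2$, so that
\[
\Var_{\gamma_n}(f)=\sum_{k\geq1}w_k,\qquad w_1=\bigg|\int_{\R^n}xf\,d\gamma_n\bigg|^2.
\]
For $s>0$, the series $P_sf=\sum_\alpha e^{-|\alpha|s}c_\alpha h_\alpha$ may be differentiated in $x$ term by term. Indeed, by Proposition \ref{prop.hermite} each differentiated series is orthogonal, and the factor $e^{-|\alpha|s}$ makes it converge in $L^2(\gamma_n)$, hence in the sense of distributions. The squared norms of $\partial_ih_\alpha$ and $\partial_j\partial_ih_\alpha$ are $\alpha_i$ and $\alpha_i(\alpha_j-\delta_{ij})$. Summed over the indices, they give $|\alpha|$ and $|\alpha|(|\alpha|-1)$. Thus
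\begin{equation}\label{eq.weights}
\begin{aligned}
\int_{\R^n}|\nabla P_sf|^2\,d\gamma_n&=\sum_{k\geq1}k\,e^{-2ks}w_k,\\
\int_{\R^n}\|\Hess P_sf\|_2^2\,d\gamma_n&=\sum_{k\geq2}k(k-1)e^{-2ks}w_k.
\end{aligned}
\end{equation}
By \eqref{eq.IC2}, the second sum is at most $\psi(s)$. Now, for every $k\geq2$,
\begin{equation}\label{eq.one}
4\int_0^\infty e^{-2t}\int_t^\infty e^{2s}\,k(k-1)e^{-2ks}\,ds\,dt=\int_0^\infty2k\,e^{-2kt}\,dt=1.
\end{equation}
Multiply by $w_k$ and sum over $k\geq 2$. All terms being nonnegative, we obtain
\[
\Var_{\gamma_n}(f)-w_1=\sum_{k\geq2}w_k\leq4\int_0^\infty e^{-2t}\int_t^\infty e^{2s}\psi(s)\,ds\,dt,
\]
which is \eqref{eq.main}.

The last assertion is Gaussian integration by parts. If $\varphi$ is the density of $\gamma_n$, both $f\varphi$ and $\partial_i(f\varphi)=(\partial_if-x_if)\varphi$ are Lebesgue integrable, so the latter has integral zero.
\end{proof}

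\begin{rem}
\leavevmode
\begin{enumerate}
\item The hypothesis is the only inequality used. Hence \eqref{eq.main} is an equality exactly when \eqref{eq.IC} is an equality for almost every $t$. In particular the constant $4$ cannot be lowered.
\item The intermediate estimate \cite[(3.4)]{T1} is not lost. Performing only the inner integration in \eqref{eq.one} gives, for $t>0$,
\[
\int_{\R^n}\Gamma(P_tf)\,d\gamma_n\leq e^{-2t}\Big(w_1+2\int_t^\infty e^{2s}\psi(s)\,ds\Big).
\]
\end{enumerate}
\end{rem}

\section{Application to the Random Energy Model}

In \cite[Proposition 4.1]{T1}, the function $f_\beta$ is shown to satisfy \eqref{eq.IC} with $\psi(t)=2\beta^2e^{-2t}\int\Gamma(P_tf_\beta)\,d\gamma_n$. A comparison of matrices removes the factor $2$. Then \eqref{eq.weights} gives a differential inequality of the type used by Chatterjee \cite{Cha}.

\begin{proof}[Proof of Proposition \ref{prop.rem}]
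The gradient $p=\nabla f_\beta$ is a probability vector, and $\Hess f_\beta=\beta(\diag(p)-pp^{\mathsf T})$. Hence $0\preceq\Hess f_\beta\preceq\beta\diag(p)$ as symmetric matrices. These derivatives are bounded, so we may differentiate under the integral in \eqref{eq.mehler} and get
\[
0\preceq\Hess P_tf_\beta\preceq\beta e^{-t}\diag(\nabla P_tf_\beta).
\]
If $0\preceq A\preceq B$, then $\tr A^2\leq\tr AB\leq\tr B^2$. Therefore
\[
\|\Hess P_tf_\beta\|_2^2\leq\beta^2e^{-2t}|\nabla P_tf_\beta|^2.
\]
Set $W(r)=\sum_{k\geq1}w_kr^k$, with the $w_k$ associated to $f_\beta$. Integrating the last inequality and using \eqref{eq.weights} with $r=e^{-2t}$, we find $W''\leq\beta^2W'$ on $(0,1)$. By symmetry $\int p_i\,d\gamma_n=1/n$ for each $i$, so $W'(0)=w_1=1/n$. Thus $W'(r)\leq e^{\beta^2r}/n$, and
\[
\Var_{\gamma_n}(f_\beta)=\int_0^1W'(r)\,dr\leq\frac{e^{\beta^2}-1}{\beta^2n}.\qedhere
\]
\end{proof}

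\begin{rem}
For $\beta^2<\frac{\log2}{2}$, \cite[Proposition 4.2]{T1} has the larger constant $\frac{1-\beta^2}{1-2\beta^2}$. Our constant is the asymptotic one quoted there from \cite{BKL}. We do not claim the bound as new. A stronger one, $\beta^{-2}\log\big(1+(e^{\beta^2}-1)/n\big)$, follows from \cite[Proposition 5]{Sch}, which rests on Chen's convexity theorem \cite{Chen}.
\end{rem}

\begin{thebibliography}{99}

\bibitem{BGL} D.~Bakry, I.~Gentil and M.~Ledoux. \emph{Analysis and geometry of Markov diffusion operators}. Grundlehren der Mathematischen Wissenschaften 348, Springer, 2014.

\bibitem{BKL} A.~Bovier, I.~Kurkova and M.~L\"owe. Fluctuations of the free energy in the REM and the $p$-spin SK models. \emph{Ann. Probab.} 30 (2002), 605--651.

\bibitem{Cha} S.~Chatterjee. \emph{Superconcentration and related topics}. Springer, 2014.

\bibitem{Chen} W.-K.~Chen. A Gaussian convexity for logarithmic moment generating functions with applications in spin glasses. arXiv:2311.08351.

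\bibitem{Che} H.~Chernoff. A note on an inequality involving the normal distribution. \emph{Ann. Probab.} 9 (1981), 533--535.

\bibitem{GNP} L.~Goldstein, I.~Nourdin and G.~Peccati. Gaussian phase transitions and conic intrinsic volumes: Steining the Steiner formula. arXiv:1411.6265.

\bibitem{HL} G.~Han and P.~Li. High-order Talagrand and Eldan--Gross inequalities via Besov-type variance functionals. arXiv:2606.14876.

\bibitem{HPS} C.~Houdr\'e, V.~P\'erez-Abreu and D.~Surgailis. Interpolation, correlation identities, and inequalities for infinitely divisible variables. \emph{J. Fourier Anal. Appl.} 4 (1998), 651--668.

\bibitem{Kab} Z.~Kabluchko. Central limit theorems for conic intrinsic volumes and Wiener chaos analysis of convex cones. arXiv:2611.39126.

\bibitem{Led} M.~Ledoux. L'alg\`ebre de Lie des gradients it\'er\'es d'un g\'en\'erateur markovien. D\'eveloppements de moyennes et entropies. \emph{Ann. Sci. \'Ecole Norm. Sup.} 28 (1995), 435--460.

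\bibitem{Prz} T.~Przyby{\l}owski. KKL theorem for the influence of a set of variables. Preprint, 2024.

\bibitem{Sch} A.~Schertzer. The order of free energy fluctuations in the critical Sherrington--Kirkpatrick model revisited. arXiv:2606.21360.

\bibitem{T1} K.~Tanguy. Remarks on superconcentration and Gamma calculus. Applications to spin glasses. arXiv:1803.11420.

\bibitem{T2} K.~Tanguy. Talagrand inequality at second order and application to Boolean analysis. arXiv:1801.08931.

\end{thebibliography}

\end{document}
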